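\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Push}{\mathrm{Push}}
\newcommand{\Pop}{\mathrm{Pop}}
\newcommand{\Sil}{\mathrm{Sil}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\st}[1]{\mathit{#1}}

\title{A Dichotomy for Deterministic Pushdown Storage\\
in Clique and Bounded-Path Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coverability in broadcast networks with non-blocking receptions is known to be
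decidable on cliques and on path-bounded graphs when the processes are
well-structured transition systems. We prove a converse for processes that
consist of a finite control and a fixed type of storage whose legal operation
sequences form a deterministic context-free language. On cliques, and on
$k$-path bounded graphs for any $k\ge 2$, coverability is decidable if and only
if this language is the trace set of a well-structured transition system,
possibly with infinitely many initial configurations. Both properties are
equivalent to the absence of a single pumping pattern. Determinism cannot be
dropped: we construct a nondeterministic one-counter storage type that is not
well-structured but has decidable coverability on all of these topologies.
We also show that it is undecidable on which side of the dichotomy a given
deterministic pushdown automaton lies.
\end{abstract}

\section{Introduction}

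Many decidability results for infinite-state systems come from one argument.
One finds a well-quasi ordering on configurations such that larger
configurations simulate smaller ones. The system is then a
\emph{well-structured transition system} (WSTS), and under effectiveness
assumptions a backward search decides coverability \cite{ACJT,FS}. This is only
a sufficient condition. Pushdown systems, for example, are not well-structured
in general, and their safety properties are decidable all the same.

In parameterized verification, one asks whether a protocol is safe for every
number of participants. In a \emph{broadcast network} \cite{DSZ10}, the
participants run the same process on the nodes of a graph, and each message goes
to all neighbors of its sender. For finite-state processes, coverability is
undecidable on arbitrary graphs \cite{DSZ10}, but it is decidable on cliques
\cite{EFM,DSZ11} and on graphs whose simple paths have bounded length
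\cite{DSZ10}; see \cite{BS} for the complexity of the latter case.
Balasubramanian \cite{Bala18} extended both decidability results to processes
that are themselves WSTS, and also treated networks whose links can be
reconfigured. With reconfiguration, well-structuredness is not essential, since
pushdown processes can be handled too \cite{Bala21}.

In this paper we ask whether it is essential on static cliques and path-bounded
graphs. Unrestricted stacks are ruled out at once, because two communicating
stacks simulate a Turing machine. The question is which \emph{restricted} data
structures a process may use. We describe a data structure by its
\emph{storage type}, the language $L$ of its legal sequences of operations. We
fix $L$ and let the finite control of the process be the input. We call $L$
\emph{well-structured} if it is the trace set of some labelled WSTS, where, as
in \cite{Bala18}, the set of initial configurations may be infinite.

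Our main result (Theorem~\ref{thm:main}) concerns deterministic context-free
storage types and their finite products. These include counters with various
tests and resets, vector addition systems, and perfect and lossy stacks. For
such a type, coverability on cliques, or on $k$-path bounded graphs with
$k\ge2$, is decidable \emph{exactly} when the type is well-structured. So within
this family no method can extend the decidability results of \cite{Bala18} to
any further storage type. The main step is a statement about languages
(Theorem~\ref{thm:pump}): if a deterministic context-free storage type is not
well-structured, then there are five words such that
$\alpha x^n\beta y^m\gamma$ is legal when $m=n$ and illegal when $m<n$. A single
node with such a storage can detect that it has lost a neighbor, and this gives
undecidability. We then show that the dichotomy fails for nondeterministic
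one-counter storage types (Theorem~\ref{thm:nondet}), and that its criterion is
undecidable (Theorem~\ref{thm:meta}).

The closest earlier work is on the languages of WSTS. Geeraerts, Raskin and Van
Begin \cite{GRB} proved a pumping lemma for them, which is one direction of our
Lemma~\ref{lem:stair}. Czerwi\'nski et al.\ \cite{CKL} characterized the
languages of deterministic WSTS by the Nerode quasi-order, and those of all WSTS
by converging transition systems, which are related to Noetherian spaces
\cite{GL}. The other direction of Lemma~\ref{lem:stair} is in the same spirit;
we give an explicit construction because we need an algorithm. Jan\v{c}ar and
\v{S}\'ima \cite{JS} found a five-word pattern in every non-regular
deterministic context-free language. Their pattern may occur in the complement,
and it does not separate well-structured languages from the others. Finkel and
Gupta \cite{FG} studied whether a counter machine is well-structured for a given
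ordering, whereas we allow any ordering on any system with the same traces.
Zetzsche \cite{Zet} classified a different family of storage mechanisms by the
decidability of emptiness for a single automaton. We know of no earlier result
that derives well-structuredness of a storage type from decidability of
coverability.

\section{Broadcast networks with storage}

In this section we define storage types and the networks that use them.

\subsection{Well-structured storage types}

A \emph{well-quasi ordering} (wqo) is a quasi-order in which every infinite
sequence $s_0,s_1,\dots$ has indices $i<j$ with $s_i\le s_j$. A \emph{labelled
WSTS} over a finite alphabet $A$ has a set $S$ of configurations, a possibly
infinite set $S_0\subseteq S$ of initial ones, transitions
$s\xrightarrow{a}s'$ with $a\in A$, and a wqo $\le$ on $S$. The wqo must be
\emph{compatible}: if $s\xrightarrow{a}s'$ and $s\le t$, then
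$t\xrightarrow{a}t'$ for some $t'\ge s'$. A \emph{trace} is the label of a
finite path that starts in $S_0$.

\begin{definition}
A \emph{storage type} is a nonempty prefix-closed language $L\subseteq A^*$ over
a finite alphabet of \emph{operations}. It is \emph{well-structured} if it is
the set of traces of a labelled WSTS. It is a \emph{deterministic pushdown} type
if it is a deterministic context-free language. The \emph{product} of types
$L_1,\dots,L_r$ over disjoint alphabets $A_1,\dots,A_r$ consists of the words
whose projection to each $A_i$ lies in $L_i$.
\end{definition}

\begin{definition}
A \emph{pump} of $L$ is a tuple of words $(\alpha,x,\beta,y,\gamma)$ such that
\[
\alpha x^n\beta y^n\gamma\in L\quad\text{for all }n\ge0,
\qquad
\alpha x^n\beta y^m\gamma\notin L\quad\text{for all }n>m\ge0 .
\]
Nothing is required when $m>n$.
\end{definition}

\begin{example}
The following are deterministic pushdown types.
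\begin{enumerate}
\item A counter over $\mathbb N$ with $\op{inc}$, $\op{dec}$ and, optionally,
$\op{reset}$ is well-structured. Products of such counters give vector addition
systems, with or without resets.
\item In a lossy stack, $\op{pop}_Z$ removes the topmost $Z$ and everything
above it, and is illegal if there is no $Z$. This type is well-structured by
Higman's lemma \cite{Hig}.
\item A counter with a zero test has the pump
$(\eps,\op{inc},\eps,\op{dec},\op{zero})$. A counter over $\mathbb Z$ with a
test for nonnegativity has the pump $(\eps,\op{dec},\eps,\op{inc},\op{nonneg})$.
A perfect stack with two symbols has the pump
$(\op{push}_0,\op{push}_1,\eps,\op{pop}_1,\op{pop}_0)$.
\end{enumerate}
\end{example}

\subsection{Networks and topologies}

For a message $a$, the action $!!a$ broadcasts it and the action $??a$ receives
it.

\begin{definition}
A \emph{process} over $L\subseteq A^*$ is a tuple $P=(Q,\Sigma,q_0,\Delta)$ with
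finite sets $Q$ of states and $\Sigma$ of messages, an initial state $q_0$, and
a finite set
\[
\Delta\subseteq Q\times\{!!a,\ ??a: a\in\Sigma\}\times A^*\times Q .
\]
Its configurations are the pairs $(q,u)\in Q\times L$, where $u$ is called the
\emph{history}, and a failed configuration $\bot$. Its transitions are
$(q,u)\xrightarrow{\lambda}(q',uw)$ for $(q,\lambda,w,q')\in\Delta$ with
$uw\in L$, and $c\xrightarrow{??a}\bot$ for every configuration $c$ and message
$a$.
\end{definition}

A network configuration is a finite undirected graph whose nodes are labelled by
configurations of $P$. Initially every label is $(q_0,\eps)$. In one step, some
node takes a transition labelled $!!a$ and each of its neighbors takes one
labelled $??a$. The other labels and the graph stay the same.

The transitions to $\bot$ ensure that a receiver never blocks a broadcast. The
compatibility argument of \cite{Bala18} implicitly relies on this property, and
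Remark~\ref{rem:block} shows that it is needed.

\begin{definition}
Let $L$ be a storage type and $\G$ a class of graphs. The problem
$\Cover(L,\G)$ has as input a process $P$ over $L$ and a state $q_f$. It asks
whether, on some graph of $\G$, some run brings a node to the state $q_f$.
\end{definition}

For graphs labelled by elements of a quasi-order, we write
$\theta\sqsubseteq\theta'$ if there is an injection from the nodes of $\theta$
to those of $\theta'$ that preserves edges and non-edges and maps each node to
one with a greater or equal label.

We call $\G$ \emph{admissible} if it has decidable membership, is closed under
induced subgraphs, has unbounded degree, and, for every wqo $X$, the
$X$-labelled graphs of $\G$ are well-quasi ordered by $\sqsubseteq$. The cliques
are admissible by Higman's lemma. A graph is \emph{$k$-path bounded} if its
simple paths have at most $k$ edges. For $k\ge2$ these graphs include all stars,
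and they are admissible by the labelled form of Ding's theorem \cite{Ding}.

\section{Coverability problem for well-structured storage types}

Knowing that $L$ is the trace set of some WSTS does not yet give an algorithm,
since that WSTS need not be computable. In this section we build a WSTS from $L$
itself and run the backward search on it.

\begin{definition}
A \emph{staircase} of $L$ is an infinite sequence of pairs of words
$(u_i,v_i)_{i\ge0}$ such that $u_iv_i\in L$ for all $i$, and $u_jv_i\notin L$
for all $i<j$.
\end{definition}

Every infinite subsequence of a staircase is a staircase. A pump gives the
staircase $u_i=\alpha x^i\beta$, $v_i=y^i\gamma$.

For $u\in L$ and $m\in\mathbb N$, let $F_m(u)=\{v\in A^{\le m}:uv\in L\}$. For a
set of words $F$, let $w^{-1}F=\{v:wv\in F\}$. We define a transition system
$TS_L$ as follows.
\begin{itemize}
\item Its set of configurations is $S_L=\{(m,F_m(u)):m\in\mathbb N,\ u\in L\}$.
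The initial ones are the pairs $(m,F_m(\eps))$.
\item It has a transition $(m,F)\xrightarrow{a}(m-1,a^{-1}F)$ for every letter
$a\in F$.
\item It is ordered by $(m,F)\le(m',F')$ iff $m\le m'$ and $F\subseteq F'$.
\end{itemize}
Thus $TS_L$ guesses a bound on the number of operations and keeps track of the
legal continuations within that bound. Its traces are exactly the words of $L$,
and its ordering is compatible with its transitions.

\begin{lemma}\label{lem:stair}
A storage type $L$ is well-structured iff it has no staircase. In that case
$TS_L$ is a labelled WSTS.
\end{lemma}

\begin{proof}
Suppose that $L$ is the trace set of a WSTS and that $u_iv_i\in L$ for all $i$.
Choose an initial path labelled $u_iv_i$, and let $s_i$ be its configuration
after $u_i$. There are $i<j$ with $s_i\le s_j$, and compatibility gives
$u_jv_i\in L$. So there is no staircase. This is the argument of \cite{GRB}.

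It remains to show that $L$ has a staircase if $S_L$ is not well-quasi ordered.
Take a sequence $(m_i,F_i)$ with $F_i=F_{m_i}(u_i)$ and no increasing pair. Its
members are distinct, and only finitely many configurations have a given first
component. So we may assume $m_0<m_1<\cdots$, and then $F_i\not\subseteq F_j$
for all $i<j$.

Since $F_0$ is finite, some $v_0\in F_0$ is missing from infinitely many $F_j$.
Discard all later indices $j$ with $v_0\in F_j$, and repeat the argument with
the next remaining index. This produces a subsequence and words $v_i\in F_i$
with $v_i\notin F_j$ for $i<j$. As $|v_i|\le m_i\le m_j$, this means that
$u_iv_i\in L$ and $u_jv_i\notin L$.
\end{proof}

\begin{example}
Consider a counter over $\mathbb Z$ with $\op{inc}$, $\op{dec}$ and a test for
being \emph{nonzero}. Adding $-n$ and then testing is illegal from the value $n$
and legal from every other value. Hence equality is the only compatible ordering
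on the values, and it is not a wqo.

Nevertheless this type is well-structured. In a staircase, $v_0$ would be
illegal after each of $u_1,u_2,\dots$, so these words would lead to values in
$[-|v_0|,|v_0|]$. Two of them, $u_i$ and $u_j$ with $i<j$, would lead to the
same value, although $u_iv_i$ is legal and $u_jv_i$ is not. This is why our
definition refers to traces and not to an ordering on the obvious
configurations. The same phenomenon underlies the non-determinizability result
of \cite{CKL}.
\end{example}

Call $L$ \emph{effective} if it is decidable and the finite set
$\{F_m(u):u\in L\}$ can be computed from $m$. The next proof is the argument of
\cite{Bala18}, applied to $TS_L$.

\begin{theorem}\label{thm:dec}
If $L$ is effective and well-structured and $\G$ is admissible, then
$\Cover(L,\G)$ is decidable. The algorithm is uniform in the procedures that
witness effectiveness of $L$ and decide membership in $\G$.
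\end{theorem}

\begin{proof}
Replace the history of each node by a configuration $(m,F)$ of $TS_L$. A
transition of $P$ with operation word $w$ is enabled if $w\in F$, and it leads
to $(m-|w|,w^{-1}F)$. Each node may start with any bound $m$, so the answer to
the problem does not change.

The labels now come from $(Q\times S_L)\cup\{\bot\}$. Order them by equality on
$Q$ and by $\le$ on $S_L$, with $\bot$ comparable only to itself. This is a wqo
by Lemma~\ref{lem:stair}, so $\sqsubseteq$ is a wqo on the network
configurations over $\G$. It is also compatible. A step of $\theta$ is copied in
$\theta'\sqsupseteq\theta$ by the images of the nodes involved, and all
additional neighbors of the sender move to $\bot$. Hence the set $\pre(U)$ of
one-step predecessors of an upward-closed set $U$ is upward-closed.

We next compute a finite basis of $\pre({\uparrow}\eta)$, where
${\uparrow}\eta$ is the upward closure of a configuration $\eta$. Let $\eta$
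have $n$ nodes and bounds at most $M$, and let all operation words of $P$ have
length at most $c$. Suppose that $\theta\to\theta'\sqsupseteq\eta$. Restrict
$\theta$ to the sender and the image of $\eta$, and replace each $(m,F)$ with
$m>M+c$ by $(M+c,F\cap A^{\le M+c})$. The resulting configuration lies below
$\theta$. Its nodes can take the same transitions as before, and doing so leads
to a configuration above $\eta$, because the labels of $\eta$ involve only
bounds and words of size at most $M$. Thus $\pre({\uparrow}\eta)$ is generated
by its members with at most $n+1$ nodes and bounds at most $M+c$. These can be
listed, since $L$ is effective.

Let $U_0$ be the upward closure of a single node labelled $(q_f,0,\{\eps\})$,
and let $U_{i+1}=U_i\cup\pre(U_i)$. We compute finite bases of these sets until
the sequence stabilizes. The answer is positive iff some element of the last
basis lies below an initial configuration. This holds for an element iff all its
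labels have the form $(q_0,m,F)$ with $F\subseteq L$, which is decidable.
\end{proof}

\section{Pumps in deterministic pushdown storage types}

In this section we prove that a deterministic pushdown type with a staircase has
a pump. Assuming that there is no pump, we show that certain loops can be
inserted into a stack without losing a given accepted word. We also show that a
long inserted loop hides a part of the stack below it. Together, these facts let
us replace an early stack of a staircase by a later one.

\subsection{Automata and types of stack words}

Fix a deterministic pushdown automaton for $L$, with states $Q$ and stack
alphabet $\Gamma$. We assume that every state is of one of three kinds.
\begin{itemize}
\item A \emph{reading} state has at most one move for each $a\in A$. The move
consumes $a$ and does not touch the stack.
\item A \emph{pushing} state has one move. It consumes no input and pushes one
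symbol.
\item A \emph{popping} state has at most one move for each $Z\in\Gamma$. The
move consumes no input and removes $Z$ from the top.
\end{itemize}
All final states are reading states, and the initial configuration is
$(q_0,\eps)$. To obtain this form, take an automaton that always scans its whole
input \cite[Chapter~10]{HU}, split its moves into elementary ones, and record in
the control whether a final state was seen since the last input letter.

We write stacks with the top on the left. We write $c\xrightarrow{u}c'$ for a
finite run that consumes $u$, and $\Acc(c)$ for the set of words accepted from
$c$. Since the automaton is deterministic and final states have no silent moves,
\begin{equation}\label{eq:det}
c\xrightarrow{u}c'\quad\text{implies}\quad \Acc(c')=u^{-1}\Acc(c).
\end{equation}
A move inspects only the symbol that it pops. So if the height of a run from
$(p,\sigma\rho)$ never drops below $|\rho|$, then $\rho$ can be replaced by any
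other word throughout that run. We use this without further mention.

\begin{lemma}\label{lem:eff}
Every deterministic pushdown type is effective.
\end{lemma}

\begin{proof}
The set of reachable configurations is effectively regular, and so is the set of
configurations that accept a given word \cite{BEM}. By \eqref{eq:det}, a set
$F\subseteq A^{\le m}$ equals $F_m(u)$ for some $u\in L$ iff $\eps\in F$ and
some reachable $c$ has $\Acc(c)\cap A^{\le m}=F$. This is a nonemptiness test
for a Boolean combination of regular sets.
\end{proof}

For $\sigma\in\Gamma^+$, define
\[
\Push(\sigma)=\{(p,q):(p,\eps)\to^*(q,\sigma)\},\qquad
\Pop(\sigma)=\{(p,q):(p,\sigma)\to^*(q,\eps)\},
\]
where the runs may consume any input. Let $\Sil(\sigma)$ be the partial function
that maps $p$ to $q$ if there is a run from $(p,\sigma)$ to $(q,\eps)$ that
consumes no input and has an empty stack only at its end. The \emph{type} of the
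word $\sigma$ is $\mu(\sigma)=(\Push(\sigma),\Pop(\sigma),\Sil(\sigma))$.

Each component of $\mu(\sigma\sigma')$ is a composition of the corresponding
components of $\mu(\sigma)$ and $\mu(\sigma')$. To see this for $\Push$, cut a
run at the last moment at which its height is $|\sigma'|$. For $\Pop$ and
$\Sil$, cut it at the first such moment. Thus $\mu$ is a morphism from
$\Gamma^+$ onto a finite semigroup. In particular, whether $(q,\tau\sigma\rho)$
is reachable depends on $\sigma$ only through $\mu(\sigma)$.

Let $X_0=\Gamma$. Let $X_{h+1}$ consist of the products $\xi_1\cdots\xi_n$ of
$n\ge1$ words of $X_h$ such that either $n\le2$, or all $\xi_l$ have the same
idempotent type. Simon's factorization forest theorem \cite{Simon} states that
$X_h=\Gamma^+$ for some $h$.

\subsection{Inserting and hiding stack factors}

Let $K=|Q|(|Q|+1)$.

\begin{lemma}\label{lem:insert}
Suppose that $L$ has no pump. Let $\xi_1,\dots,\xi_n$, with $n\ge K$, have the
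same idempotent type $e$. Suppose that $(q,\tau\xi_1\cdots\xi_n\rho)$ is
reachable and accepts $v$. Then there is an $l\in\{1,\dots,K\}$ such that, for
every word $\xi$ of type $e$, there is a $k\ge1$ with
\[
v\in\Acc(q,\ \tau\,\xi_1\cdots\xi_l\ \xi^k\ \xi_{l+1}\cdots\xi_n\,\rho).
\]
\end{lemma}

\begin{proof}
Fix a run that reaches the given configuration and a run that accepts $v$ from
it. For $0\le l\le K$, put $\tau_l=\tau\xi_1\cdots\xi_l$ and
$\rho_l=\xi_{l+1}\cdots\xi_n\rho$. Let $s_l$ be the state of the reaching run at
the last moment at which its height is $|\rho_l|$. Let $p_l$ be the state of the
accepting run at the first moment at which its height is $|\rho_l|$, and let
$p_l=*$ if there is no such moment. At these moments the stack is $\rho_l$.

There are only $K$ possible pairs $(s_l,p_l)$, so some indices $l'<l$ have the
same pair $(s,p)$. We show that this $l$ works. If $p=*$, the accepting run never
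inspects $\rho_l$, and we can take $k=1$.

Otherwise, the parts of the two runs between the moments for $l'$ and $l$ show
that $(s,s)\in\Push(\xi_{l'+1}\cdots\xi_l)$ and
$(p,p)\in\Pop(\xi_{l'+1}\cdots\xi_l)$. This product has type $e$, as does $\xi$.
So there are words $x,y$ with
\[
(s,\eps)\xrightarrow{x}(s,\xi),\qquad (p,\xi)\xrightarrow{y}(p,\eps).
\]
Cutting the two runs at the moments for $l$ gives words
$\alpha,\beta_1,\beta_2,\gamma$ with $v=\beta_2\gamma$ and
\[
(q_0,\eps)\xrightarrow{\alpha}(s,\rho_l),\qquad
(s,\eps)\xrightarrow{\beta_1}(q,\tau_l)\xrightarrow{\beta_2}(p,\eps),\qquad
\gamma\in\Acc(p,\rho_l).
\]
Let $\beta=\beta_1\beta_2$. For $i\ge j\ge 0$, the word $\alpha x^i\beta y^j$
leads from $(q_0,\eps)$ to $(p,\xi^{i-j}\rho_l)$. By \eqref{eq:det},
\[
\alpha x^i\beta y^j\gamma\in L\iff\gamma\in\Acc(p,\xi^{i-j}\rho_l).
\]
Both sides hold whenever $i=j$. Since $(\alpha,x,\beta,y,\gamma)$ is not a pump,
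they also hold for some $i>j$. With $k=i-j$, the configuration
$(q,\tau_l\xi^k\rho_l)$ accepts $\beta_2\gamma=v$.
\end{proof}

The next lemma uses an idea that goes back to Stearns's regularity test
\cite{Stearns}: a short input can get through a long piece of stack only by
skipping part of it silently.

\begin{lemma}\label{lem:hide}
Let $e$ be an idempotent type. Let $\xi$ be a product of more than $|v|$ words of
type $e$, and let $\eta$ be empty or of type $e$. If $(q,\tau\xi\eta\rho)$
accepts $v$, then so does $(q,\tau\xi\rho)$.
\end{lemma}

\begin{proof}
Assume that $\eta\ne\eps$, and fix an accepting run. If its height never comes
down to $|\eta\rho|$, we can replace $\eta\rho$ by $\rho$ and we are done.

Otherwise the run removes the factors of $\xi$ one after another. For each
factor, consider the phase from the first moment at which everything above it
has been removed to the first moment at which it has been removed itself. There
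are more than $|v|$ phases, so one of them consumes no input. It leads from some
state $r$ to $r'=f(r)$, where $f$ is the $\Sil$ component of $e$. Since $e$ is
idempotent, $f(r')$ is defined and equals $r'$.

So whenever the automaton is in state $r'$ with a word of type $e$ on top, it is
forced to remove that word silently and return to $r'$, without visiting a
reading state. Our run ends in a reading state. Therefore it does this for all
remaining factors of $\xi$ and then for $\eta$. In particular, at the first
moment at which its height is $|\eta\rho|$, it begins a segment
$(r',\eta\rho)\xrightarrow{\eps}(r',\rho)$. Delete this segment, and erase
$\eta$ from all earlier stacks. The result accepts $v$ from $(q,\tau\xi\rho)$.
\end{proof}

\subsection{From staircases to pumps}

For $\sigma,\sigma'\in\Gamma^+$ and $N\in\mathbb N$, write
$\sigma\preceq_N\sigma'$ if $\mu(\sigma)=\mu(\sigma')$ and
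\[
\Acc(q,\tau\sigma\rho)\cap A^{\le N}\subseteq\Acc(q,\tau\sigma'\rho)
\quad\text{whenever }(q,\tau\sigma\rho)\text{ is reachable.}
\]
Replacing $\sigma$ by a word of the same type preserves reachability. Hence
$\preceq_N$ is a quasi-order, and it is preserved by concatenation.

Call an infinite sequence $(\sigma_i)$ \emph{ascending} if, for all $i$ and $N$,
we have $\sigma_i\preceq_N\sigma_j$ for all sufficiently large $j$. Infinite
subsequences of an ascending sequence are ascending.

\begin{lemma}\label{lem:asc}
If $L$ has no pump, then every infinite sequence in $\Gamma^+$ has an ascending
subsequence.
\end{lemma}

\begin{proof}
By Simon's theorem, it is enough to prove this for sequences in $X_h$, by
induction on $h$. A sequence in $X_0$ has a constant subsequence. For a sequence
in $X_{h+1}$, write $\sigma_i=\xi_{i,1}\cdots\xi_{i,n_i}$ as in the definition
of $X_{h+1}$. There are two cases.

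\begin{itemize}
\item Infinitely many $n_i$ have the same value $n$. Keep only these indices.
By $n$ applications of the induction hypothesis, pass to a subsequence in which
$(\xi_{i,l})_i$ is ascending for every $l\le n$. Then $(\sigma_i)$ is ascending,
because $\preceq_N$ is preserved by concatenation.

\item The numbers $n_i$ tend to infinity. Pass to a subsequence in which
$n_i>K\ge2$ and all factors $\xi_{i,l}$ have one idempotent type $e$. By $K$
applications of the induction hypothesis, we may also assume that
$(\xi_{i,l})_i$ is ascending for every $l\le K$.

Fix $i$ and $N$. Let $j$ be any index large enough that $n_j>K+N$ and
$\xi_{i,l}\preceq_N\xi_{j,l}$ for all $l\le K$. We show that
$\sigma_i\preceq_N\sigma_j$. Both words have type $e$. Suppose that
$(q,\tau\sigma_i\rho)$ is reachable and accepts a word $v$ with $|v|\le N$. Take
$l$ from Lemma~\ref{lem:insert} and put $\xi=\xi_{j,l+1}\cdots\xi_{j,n_j}$. For
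some $k\ge1$, the word $v$ is accepted from
\[
(q,\ \tau\,\xi_{i,1}\cdots\xi_{i,l}\ \xi\,\eta\,\rho),
\qquad\text{where }\eta=\xi^{k-1}\xi_{i,l+1}\cdots\xi_{i,n_i}.
\]
The word $\xi$ has more than $N$ factors of type $e$, and $\eta$ has type $e$.
By Lemma~\ref{lem:hide}, $v$ is accepted from
$(q,\tau\xi_{i,1}\cdots\xi_{i,l}\,\xi\rho)$. This configuration is reachable,
because $\xi_{i,1}\cdots\xi_{i,l}\,\xi$ has the same type as $\sigma_i$.
Finally,
\[
\xi_{i,1}\cdots\xi_{i,l}\,\xi\ \preceq_N\ \xi_{j,1}\cdots\xi_{j,l}\,\xi
\ =\ \sigma_j ,
\]
so $v$ is accepted from $(q,\tau\sigma_j\rho)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:pump}
A deterministic pushdown storage type is well-structured iff it has no pump.
\end{theorem}

\begin{proof}
A pump gives a staircase, so a type with a pump is not well-structured by
Lemma~\ref{lem:stair}. For the converse, suppose that $L$ has a staircase
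$(u_i,v_i)$ but no pump. Let $c_i$ be a configuration reached by consuming
$u_i$. By \eqref{eq:det}, $v_i\in\Acc(c_i)$ and $v_i\notin\Acc(c_j)$ for $i<j$.

In particular the $c_i$ are distinct. Passing to a subsequence, we may assume
that $c_i=(q,\sigma_i)$ for one state $q$ and nonempty stacks $\sigma_i$. By
Lemma~\ref{lem:asc}, we may further assume that $(\sigma_i)$ is ascending. Then
$\sigma_0\preceq_{|v_0|}\sigma_j$ for some $j>0$, so $c_j$ accepts $v_0$. This is
a contradiction.
\end{proof}

\section{Coverability problem for storage types with a pump}

We now prove the lower bound, which holds for arbitrary storage types. A leader
represents two counters by its neighbors. It cannot test a counter for zero, but
it can make all neighbors in that counter fail. A wrong test therefore loses a
neighbor, and the leader uses the pump once to check that none was lost.
Detecting errors through a total that can only decrease is a standard technique
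for lossy counter machines \cite{Mayr,Sch}.

\begin{lemma}\label{lem:undec}
If $L$ has a pump and $\G$ has unbounded degree, then $\Cover(L,\G)$ is
undecidable.
\end{lemma}

\begin{proof}
Let $(\alpha,x,\beta,y,\gamma)$ be a pump. We reduce from the halting problem for
a two-counter machine $M$ whose counters are initially zero \cite{Minsky}. The
machine starts at a location $\ell_0$. Every location $\ell\neq\st{halt}$ carries
either an instruction ``increment counter $j$ and go to $\ell'$'', or an
instruction ``if counter $j$ is zero go to $\ell'$, else decrement it and go to
$\ell''$''.

We write $q\xrightarrow{\lambda/w}q'$ for $(q,\lambda,w,q')\in\Delta$, and omit
$w$ if it is empty. The process has the initial state $\st{init}$, the target
state $\st{goal}$, and the following transitions, for $j\in\{1,2\}$.

\begin{itemize}
\item \emph{Choice of a role.}
$\st{init}\xrightarrow{!!\op{start}/\alpha}\ell_0$ and
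$\st{init}\xrightarrow{??\op{start}}\st{fresh}$.

\item \emph{Leader.} An increment gives
$\ell\xrightarrow{??\op{inc}_j/x}\ell'$. A test gives
$\ell\xrightarrow{!!\op{zero}_j}\ell'$ and
$\ell\xrightarrow{??\op{dec}_j}\ell''$. In addition,
\[
\st{halt}\xrightarrow{!!\op{stop}/\beta}\st{count},\qquad
\st{count}\xrightarrow{??\op{out}/y}\st{count},\qquad
\st{count}\xrightarrow{!!\op{stop}/\gamma}\st{goal}.
\]

\item \emph{Workers.} The worker states are
$\st{fresh},C_1,C_2,\st{spent},\st{gone}$, with
\[
\st{fresh}\xrightarrow{!!\op{inc}_j}C_j\xrightarrow{!!\op{dec}_j}\st{spent}
\xrightarrow{!!\op{out}}\st{gone},\qquad
C_j\xrightarrow{!!\op{out}}\st{gone}.
\]
Every worker state has a receiving self-loop for each message other than
$\op{start}$, except that $C_j$ has none for $\op{zero}_j$.
\end{itemize}
Recall that a node with no suitable receiving transition must move to $\bot$.

Suppose that $M$ halts, after $n$ increments in total. Choose a graph in $\G$
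with a node $z$ of degree at least $n$. Let $z$ broadcast $\op{start}$, so that
all its neighbors enter $\st{fresh}$. Then follow the computation of $M$. For an
increment, a fresh neighbor sends $\op{inc}_j$. For a decrement, a neighbor in
$C_j$ sends $\op{dec}_j$. For a successful zero test, $z$ sends $\op{zero}_j$.
The number of neighbors in $C_j$ is always the value of counter $j$, and no
neighbor has to fail. At the end $z$ sends $\op{stop}$, the $n$ neighbors that
were used send $\op{out}$, and $z$ sends $\op{stop}$ again. The history of $z$ is
always a prefix of $\alpha x^n\beta y^n\gamma\in L$, so all these steps are
legal and $z$ reaches $\st{goal}$.

Conversely, consider a run on any graph, up to a moment at which some node $z$
reaches $\st{goal}$. The node $z$ began by broadcasting $\op{start}$ and never
failed. Just after that broadcast, each neighbor of $z$ was in $\st{fresh}$ or in
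$\bot$. From then on, $z$ received every message that its neighbors sent. Let $n$
be the number of increment messages and $m$ the number of $\op{out}$ messages
among them. The final history of $z$ is $\alpha x^n\beta y^m\gamma$, and it lies
in $L$.

Each neighbor sends at most one increment message and at most one $\op{out}$,
and it sends the latter only after the former. So $m\le n$, and the definition of
a pump gives $m=n$. Hence every neighbor that sends an increment message later
sends $\op{out}$. It does so after $z$ has left $\st{halt}$, since $z$ can
receive $\op{out}$ only in $\st{count}$. Thus no such neighbor fails or enters
$\st{gone}$ before $z$ leaves $\st{halt}$.

During the simulation, the number of neighbors in $C_j$ therefore equals the
number of $\op{inc}_j$ messages minus the number of $\op{dec}_j$ messages that
$z$ has received. This number is positive just before $z$ receives $\op{dec}_j$.
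It is zero whenever $z$ sends $\op{zero}_j$, because a neighbor in $C_j$ would
fail. So the path of $z$ from $\ell_0$ to $\st{halt}$ is a halting computation
of $M$.
\end{proof}

\begin{remark}\label{rem:block}
Suppose that the transitions to $\bot$ are removed from the semantics, so that a
receiver can block a broadcast. Erase all operation words from the process above.
Now $\op{zero}_j$ can be sent only if no neighbor is in $C_j$, so the zero tests
are exact. On a large enough clique or star, the simulation above needs no
failures. Hence $\st{halt}$ is coverable on cliques, or on $k$-path bounded
graphs with $k\ge2$, iff $M$ halts. So the results of \cite{Bala18} for these
topologies must be read with non-blocking receptions, even for finite-state
processes.
\end{remark}

We can now prove the dichotomy.

\begin{theorem}\label{thm:main}
Let $L$ be a deterministic pushdown storage type, or a product of finitely many
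such types. Let $\G$ be an admissible class, such as the cliques or the $k$-path
bounded graphs for some $k\ge2$. The following are equivalent.
\begin{enumerate}
\item $\Cover(L,\G)$ is decidable.
\item $L$ has no pump.
\item $L$ is well-structured.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ be the product of $L_1,\dots,L_r$, with $r\ge1$. Lemma~\ref{lem:undec}
shows that (1) implies (2).

Assume (2). A pump of some $L_i$ would be a pump of $L$. So every $L_i$ is the
trace set of a WSTS, by Theorem~\ref{thm:pump}. The interleaving of these
systems, ordered componentwise, is a WSTS with trace set $L$. This gives (3).

Assume (3). Every $L_i$ is effective by Lemma~\ref{lem:eff}. For $u\in L$ with
projections $u_1,\dots,u_r$, the set $F_m(u)$ consists of the words of length at
most $m$ whose projections lie in the sets $F_m(u_i)$ of the respective types.
Every tuple $(u_1,\dots,u_r)\in L_1\times\dots\times L_r$ arises in this way. So
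$L$ is effective, and Theorem~\ref{thm:dec} gives (1).
\end{proof}

\section{Limits of the dichotomy}

In this section we show that Theorem~\ref{thm:main} needs determinism, and that
its conditions cannot be checked by an algorithm.

\subsection{Nondeterministic one-counter storage types}

We construct a storage type that performs the comparison of a pump only after a
very sparse set of histories. The set is so sparse that, for each process, the
type can be replaced by a regular one.

Let $B=\{0,1\}$. For $W\subseteq B^*$, define the storage type
\[
L_W=B^*a^*\ \cup\ \{u\,a^m\,b:\ u\in B^*,\ m\ge0,\ \text{and }u\notin W
\text{ or }m\ge|u|\}.
\]
If $W$ is finite, then $L_W$ is regular, and hence well-structured and effective,
uniformly in $W$. If $W$ is infinite, choose words $u_i\in W$ of strictly
increasing length and put $v_i=a^{|u_i|}b$. This is a staircase, so $L_W$ is not
well-structured.

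An \emph{instance} consists of a process with operations $\{0,1,a,b\}$, a target
state, and a class of topologies: either the cliques, or the $k$-path bounded
graphs for a given $k\ge2$. Its size is the length of its binary encoding.

We define a function $g$ as follows. For each instance of size at most $N$ and
each $V\subseteq B^{\le N}$, use Theorem~\ref{thm:dec} to decide whether the
instance is positive over $L_V$. If it is, find one covering run by exhaustive
search. Let $g(N)$ be the least number that exceeds $N$, all earlier values of
$g$, and the lengths of all histories in these finitely many runs. Then $g$ is
computable and strictly increasing. Call $N$ a \emph{gap} of $W$ if no word of
$W$ has its length in the interval $(N,g(N)]$.

\begin{lemma}\label{lem:gaps}
There is an infinite decidable set $W\subseteq B^*$ with infinitely many gaps
whose complement is accepted by a nondeterministic one-counter automaton.
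\end{lemma}

\begin{proof}
We use the classical language of invalid computations \cite{Hart}. Write $g^r$
for the $r$-fold iterate of $g$. Take a deterministic counter machine that halts
on every input $i\ge0$ with the value $g^{2i}(i)$ in some counter. Encode its
computation on input $i$ as a word $w_i$ by listing the instruction number and
the counter values of each configuration, writing a number $n$ as $1^n0$. The set
$W=\{w_i:i\ge0\}$ is infinite and decidable, and $|w_i|\ge g^{2i}(i)$.

A word lies outside $W$ iff it has the wrong format, does not begin with an
initial configuration, does not end with a halting one, or contains an incorrect
step. After guessing where the fault is, an automaton can verify it either in its
finite control or by comparing the lengths of two unary blocks. One counter
suffices for this.

Suppose that $W$ has no gap $N\ge N_0$, and let $r=2N_0+3$. Each of the disjoint
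intervals $(g^t(N_0),g^{t+1}(N_0)]$, for $0\le t<r$, then contains some $|w_i|$.
So at least $r$ indices $i$ satisfy $|w_i|\le g^r(N_0)$. But for $i\ge N_0+2$ we
have $|w_i|\ge g^{2i}(i)>g^r(N_0)$. Hence there are at most $N_0+2<r$ such
indices, a contradiction.
\end{proof}

\begin{theorem}\label{thm:nondet}
There is a storage type, accepted by a nondeterministic one-counter automaton,
that is not well-structured and has decidable coverability on cliques and on
$k$-path bounded graphs for every $k\ge2$.
\end{theorem}

\begin{proof}
Take $W$ from Lemma~\ref{lem:gaps}. The type $L_W$ is not well-structured, since
$W$ is infinite. It is the union of the one-counter languages $B^*a^*$,
$(B^*\setminus W)a^*b$ and $\{ua^mb:u\in B^*,\ m\ge|u|\}$.

Given an instance, search for a gap $N$ that is at least its size, and let
$V=W\cap B^{\le N}$. We claim that the instance has the same answer over $L_W$ as
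over $L_V$, where it can be decided.

Since $L_W\subseteq L_V$, a covering run over $L_W$ is also one over $L_V$.
Conversely, if there is a covering run over $L_V$, then by the definition of $g$
there is one whose histories are all shorter than $g(N)$. Every word of
$L_V\setminus L_W$ has a prefix in $W\setminus V$, so it is longer than $g(N)$
because $N$ is a gap. Thus all histories of this run lie in $L_W$.
\end{proof}

By Lemma~\ref{lem:undec}, this type has no pump. So Theorem~\ref{thm:pump} also
fails without determinism.

\subsection{Recognizing well-structured storage types}

A one-dimensional pushdown vector addition system with resets has finitely many
states, a stack, and one counter over $\mathbb N$. Its actions push, pop,
increment, decrement and reset. Schmitz and Zetzsche \cite[Theorem~1]{SZ} proved
that it is undecidable whether such a system can reach a given state $t$ from a
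given state $s$ with empty stack and counter zero.

\begin{theorem}\label{thm:meta}
Given a deterministic pushdown automaton that accepts a storage type $L$, it is
undecidable whether $L$ is well-structured.
\end{theorem}

\begin{proof}
Take a system as above, with set of actions $T$. We may assume that each action
performs at most one instruction, and that the stack can be emptied in state $t$.
Let $R\subseteq T^*$ consist of the paths from $s$ to $t$ whose stack
instructions lead from the empty stack to the empty stack. Let $C\subseteq T^*$
consist of the sequences whose counter instructions can be executed from zero.
The state $t$ is reachable iff $R\cap C\ne\emptyset$. With four new letters
$a,b,\#,\$$, define
\begin{align*}
L={}&\{a^nb^m: m\le n\}\ \cup\ \{a^nb^m\#w: m\le n,\ w\in T^*\}\\
&\cup\ \{a^nb^n\#w\$: n\ge0,\ w\in C\}\ \cup\
\{a^nb^m\#w\$: m<n,\ w\in T^*\setminus R\}.
\end{align*}
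This language is prefix-closed, and we can construct a deterministic pushdown
automaton for it. The automaton stores $n-m$. On reading $\#$, it notes whether
this number is zero and clears its stack. It then checks membership of $w$ in $C$
or in $R$, as appropriate.

If $w\in R\cap C$, then $(\eps,a,\eps,b,\#w\$)$ is a pump, so $L$ is not
well-structured. Now let $R\cap C=\emptyset$. By Lemma~\ref{lem:stair}, it
suffices to derive a contradiction from a staircase $(u_i,v_i)$. All $u_i$ lie in
$L$, so no $v_i$ is empty, and hence no $u_i$ contains $\$$. Passing to a
subsequence, we may assume that none or all of the $u_i$ contain $\#$.

In the first case $u_i=a^{n_i}b^{m_i}$. Choose $i<j$ such that
$n_i-m_i\le n_j-m_j$ and such that $m_i,m_j$ are both zero or both positive.
Replacing $u_i$ by $u_j$ in $u_iv_i$ preserves the format of the word and does
not decrease the excess of $a$'s over $b$'s. As $C\subseteq T^*\setminus R$, we
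get $u_jv_i\in L$, a contradiction.

In the second case $u_i=a^{n_i}b^{m_i}\#w_i$. Moreover $v_i=w_i'\$$ for some
$w_i'\in T^*$, since otherwise $u_{i+1}v_i\in L$. After passing to a subsequence
again, one of the following holds.
\begin{itemize}
\item $n_i=m_i$ for all $i$. Then $w_iw_i'\in C$. Choose $i<j$ such that the
counter value after $w_i$ is at most the value after $w_j$. Then
$w_jw_i'\in C$, so $u_jv_i\in L$, a contradiction.
\item $n_i>m_i$ for all $i$. Then $w_iw_i'\notin R$, and $w_jw_i'\in R$ for
$i<j$. In particular $w_1w_0'$ and $w_2w_0'$ lie in $R$. Executing $w_0'$
backwards from state $t$ and the empty stack determines the state and stack
before it. So $w_1$ and $w_2$ lead to the same state and stack. Now
$w_2w_1'\in R$ implies $w_1w_1'\in R$, a contradiction.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}

For deterministic pushdown storage types and their finite products,
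well-structuredness is necessary as well as sufficient for decidable coverability
on cliques and on $k$-path bounded graphs with $k\ge2$. One cannot decide whether
a given type qualifies, but the backward search on $TS_L$ solves the problem for
every such type for which any algorithm does. The dichotomy fails for
nondeterministic one-counter types. We leave open whether it holds for
unambiguous context-free types or for deterministic higher-order pushdown types.

\end{document}
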